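# Arbitrary pairwise preferences of ε-Greedy among lotteries of equal mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that ε-Greedy chooses among lotteries of equal expected reward. It is known to favor a sure payoff over a risky one. This article shows that, among risky lotteries, its long-run pairwise choices obey no consistency condition at all. Fix any nonincreasing exploration rate that tends to zero and has infinite sum. Then every table of pairwise choice probabilities is the exact limit of the algorithm's choice probabilities for some lotteries of equal mean and infinite variance. In particular, there are preference cycles in which each winner is chosen with probability tending to one. For polynomially decaying exploration, finitely supported lotteries come arbitrarily close. We also prove a lower bound: in every cycle of atomless lotteries, some loser keeps an expected share of at least $1/(32(1+\Lambda))$, where $\Lambda$ is the cumulative exploration rate. For suitable exploration rates, this is tight up to a factor of order $\log\Lambda$.

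## 1 Introduction

Regret gives a learning algorithm no reason to distinguish between options of the same expected reward. Haupt and Narayanan (2022) showed that ε-Greedy distinguishes between them anyway: offered a sure payoff and a fair coin flip, it takes the sure payoff with probability tending to one. They ask whether this can be developed into a theory of algorithmic preference. Their Proposition 2 is an obstacle to such a theory. It gives three lotteries, with different means, that the algorithm ranks cyclically in its third period.

One might hope that cycles disappear as data accumulate, or at least that their margins are modest. The second hope is justified for a learner who observes every arm in every period. That learner compares independent sample averages, so in any cycle of three lotteries some winner is ahead with probability at most $0.618\ldots$ (Trybuła 1961).

Both hopes fail under bandit feedback. To see why, take three levers. Lever 1 pays 4. Lever 2 pays 2 and, very rarely, an enormous prize. Lever 3 pays 0 and, less rarely, a large prize. Lever 1 beats lever 2, which is explored too seldom to reveal its prize. Lever 2 beats lever 3, because it starts ahead and is then pulled often enough to reveal its prize. Lever 3 beats lever 1, because exploration does find the more common prize. The competitor determines how often a lottery is sampled, and the sample size determines how good the lottery looks.

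This example lasts only while the prizes are being discovered. We show that the mechanism can be sustained forever and controlled exactly. There are three results.

1. For every nonincreasing, vanishing, non-summable exploration rate, all tables of pairwise choice probabilities arise as limits for suitable lotteries of equal mean (Theorem 1). On larger menus, the construction realizes every Pairwise Choice Markov Chain model of Ragain and Ugander (2016). The lotteries depend on the exploration rate and have infinite variance.

2. Strong cycles require exploration. For atomless lotteries, some loser in every cycle keeps an expected share at least inversely proportional to cumulative exploration (Theorem 2). An example matches this up to a logarithm (Proposition 1).

3. If exploration also decays polynomially, finitely supported lotteries on $[0,1]$ approximate the patterns of Theorem 1 in their long-run market shares (Theorem 3).

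Section 2 fixes the model. Sections 3 and 4 contain the construction and the lower bound. Section 5 turns to bounded rewards and recommendation, section 6 reviews earlier work, and section 7 concludes. Appendix A proves Theorem 3.

## 2 Model and Definitions

There are $k$ arms with reward distributions, or *lotteries*, $F_1,\dots,F_k$. The algorithm is run on a *menu* $S\subseteq[k]$ with $|S|\ge2$. It first pulls each arm in $S$ once. In each later period $t$, it *explores* with probability $\varepsilon_t$, drawing $a_t$ uniformly from $S$. Otherwise it *exploits*, choosing uniformly among the arms of highest sample mean.

We draw an i.i.d. table of rewards for each arm in advance, and the $n$th pull of the arm reveals the $n$th entry. For a random variable $Y$, write $\bar Y(n)$ for the average of the first $n$ entries of its table. The *count* $N_i(t)$ is the number of pulls of $i$ up to time $t$, and $E_i(t)$ is the number of exploratory ones. Non-integer times are rounded down. Let
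$$\varphi(t)=\sum_{s\le t}\varepsilon_s ,$$
interpolated linearly between integers.

**Definition 1.** *An exploration rate is* admissible *if it is nonincreasing, $\varepsilon_t\to0$, and $\sum_t\varepsilon_t=\infty$.*

For an admissible rate, $\varphi$ is concave, strictly increasing and unbounded. Hence $\varphi(ct)\le c\varphi(t)$ for $c\geq1$, and $t/\varphi(t)$ is nondecreasing and tends to infinity. The variable $E_i(t)$ is a sum of independent indicators and has mean $\varphi(t)/|S|+O(1)$. Chebyshev's inequality gives
$$\mathbb P\big[\varphi(t)/(2k)\le E_i(t)\le\varphi(t)\big]=1-O(1/\varphi(t)).\tag{1}$$

**Definition 2** (Ragain and Ugander 2016). *A* rate table *consists of numbers $q_{ij}\in[0,1]$, $i\ne j$, with $q_{ij}+q_{ji}>0$. For a menu $S$, let $Q_S$ be the generator of the Markov chain on $S$ that jumps from $i$ to $j$ at rate $q_{ij}$, and let $\pi^S$ be its stationary distribution.*

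Any two states are linked in at least one direction. The chain therefore has only one closed class, and $\pi^S$ is unique.

We use two tools throughout. First, running averages form a reverse martingale, so Doob's inequalities give
$$\mathbb P\Big[\sup_{n\ge N}|\bar Y(n)-\mathbb EY|\ge\delta\Big]\le\frac{\operatorname{Var}Y}{N\delta^2},\qquad 
\mathbb P\Big[\sup_{n}\bar Y(n)\ge y\Big]\le\frac{\mathbb EY}{y}\ \text{ if }Y\ge0.\tag{2}$$
Second, an arm cannot get past a long stretch of low averages, which we call a *wall*.

**Lemma 1.** *Let $W\subseteq[n_0,n_1]$ be a set of counts at which the average reward of arm $i$ is below $y$. Let $|S|\le t_0\le t_1$. Suppose that $N_i(t_0)\le n_0$, that $E_i(t_1)<|W|$, and that at each time in $[t_0,t_1]$ some other arm has sample mean at least $y$. Then $N_i(t_1)\le n_1$.*

*Proof.* Otherwise arm $i$ is pulled at every count in $W$ during this interval, and each of these pulls is exploratory. □

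## 3 Pairwise Preferences of ε-Greedy

**Theorem 1.** *For every admissible exploration rate and every rate table, there are atomless, integrable lotteries $F_1,\dots,F_k$ of equal mean such that, on every menu $S$,*
$$\lim_{t\to\infty}\mathbb P[a_t=i]=\pi^S_i\qquad\text{for all }i\in S.$$

Taking $q_{ij}=p_{ji}$ gives the following.

**Corollary 1.** *Fix an admissible exploration rate and any $p_{ij}\in[0,1]$ with $p_{ij}+p_{ji}=1$. There are integrable lotteries of equal mean such that $\mathbb P[a_t=i]\to p_{ij}$ on every menu $\{i,j\}$. In particular, every tournament is realized with each winner chosen with probability tending to one.*

The intuition is as follows. At time $t$, one arm, the *incumbent*, has about $t$ samples, and the others have of order $\varphi(t)$. We build lotteries whose averages climb with the sample size, as ever rarer prizes come into view. This protects the incumbent. We then divide time into stages and assign each stage an ordered pair $(i,j)$. In that stage, $j$ climbs early and $i$ climbs late, so that $j$ with few samples looks almost as good as $i$ with many. A small random loss to $i$ decides whether $j$ takes over. All other comparisons have a wide margin. The incumbent thus follows a Markov chain whose transitions we choose one at a time.

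*Proof.* Constants in $O(\cdot)$ depend only on $k$.

**Ramps and losses.** Let $M\ge2$ be an integer, $K=8^M$, and $h\ge1$. A *ramp starting at $h$* is the truncated St. Petersburg lottery
$$Z=\frac{2^{M+m}h}{M}\quad\text{with probability }\frac1{2^{M+m}h},\qquad m=1,\dots,M,$$
with $Z=0$ otherwise. Its nonzero values are *prizes*.

**Claim 1.** *A ramp has mean 1 and variance in $[h,4^Mh]$. Its prizes lie in $[h,Kh]$ and have total probability at most $2^{-M}/h$. For all $N,L\ge1$ and $\delta>0$,*
$$\mathbb P\Big[\max_{N\le n\le LN}\bar Z(n)>1+\delta\Big]\le\frac{2(L+1)}{M\delta}.\tag{3}$$

*Proof.* The first statements follow by summing geometric series. For the lower bound on the variance, use $\mathbb EZ^2\ge1/\mathbb P[Z>0]$.

Prizes larger than $\delta N$ have total probability at most $2/(M\delta N)$. One of them occurs in the first $LN$ entries with probability at most $2L/(M\delta)$. With these prizes removed, the mean is at most 1 and the second moment is at most $2\delta N/M$. Now apply (2). □

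For $v\ge1$, a *loss starting at $v$* is a variable $D$ that equals $s=2^Mv$ with probability $1/s$, and zero otherwise.

**Claim 2.** *For $y>1$, we have $\ 1/y-1/s\le\mathbb P[\sup_n\bar D(n)\ge y]\le1/y$.*

*Proof.* The upper bound is (2). The ballot theorem of Takács (1967) states that, for i.i.d. nonnegative integer variables of mean $\mu<1$, the $n$th partial sum is at least $n$ for some $n\ge1$ with probability exactly $\mu$. Applying it to $\lfloor s/y\rfloor D/s$ gives the lower bound $\lfloor s/y\rfloor/s$. □

**The lotteries.** Choose $u_1$ with $\varphi(u_1)\ge1$ and $u_1/\varphi(u_1)\ge64^{20}$. Define $v_r$ and $u_{r+1}$ by
$$\varphi(v_r)=u_r,\qquad\varphi(u_{r+1})=v_r .$$
Group the stages $r=1,2,\dots$ into blocks of length $k(k-1)$. In each block, assign every ordered pair of distinct arms to one stage.

Start with $M_1=2$. Raise $M_r$ by one at the start of a block whenever this is compatible with
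$$K_r^{20}\le u_r/\varphi(u_r),\qquad K_r=8^{M_r},\tag{4}$$
and keep it constant otherwise. Put $\gamma_r=M_r^{-1/4}$. Since $M_r\to\infty$ and $M_r\le r+1$, we have $\gamma_r\to0$ and $\sum_r\gamma_r=\infty$.

When the stage is fixed, we drop the index $r$ and use a prime for stage $r+1$. By (4), $v\ge K^{20}u$ and $u'\ge K'^{20}v$. In each stage, every arm receives its own ramps $A,B,C$, starting at
$$h_A=u/K^2,\qquad h_B=K^5u,\qquad h_C=K^2v .$$
Suppose that the stage is assigned $(i,j)$, and write $q=q_{ij}$. Arm $i$ also receives a loss $D$ starting at $v$. Set
$$\begin{aligned}
Y_{i,r}&=A+(1+\gamma)B+(2-\gamma+q\gamma^2)C-q\gamma^2D,\\
Y_{j,r}&=2A+B+C,\\
Y_{l,r}&=A+2B+C\qquad(l\ne i,j).
\end{aligned}$$
The averages of these variables pass through the following levels.

| | after $A$ | after $B$ | after $D$ and $C$ |
|---|---|---|---|
| arm $i$ | 1 | $2+\gamma$ | 4 |
| arm $j$ | 2 | 3 | 4 |
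| other arms | 1 | 3 | 4 |

Let $F_l$ be the law of
$$X_l=U_l+\sum_{r\ge1}2^{-r}Y_{l,r},$$
where $U_l$ is uniform on $[0,1]$ and all ingredients are independent. The series converges absolutely in $L^1$, and every $X_l$ has mean $9/2$. The term $U_l$ serves only to remove atoms, and the rest of the proof also holds without it.

**A typical stage.** Fix a menu $S$ and a large $r$. We measure averages in the units of stage $r$:
$$x_l(n)=2^r\Big(\bar X_l(n)-\tfrac12-4\sum_{\rho<r}2^{-\rho}\Big).$$
This affine change is common to all arms. The quantity $x_l(n)$ is the sum of $\bar Y_{l,r}(n)$, a contribution from later stages, and a centered contribution from $U_l$ and earlier stages, which we call *old noise*. Put
$$T_1=K^7u,\qquad T_2=K^4v.$$
Then $u<T_1<v<T_2<u'$, and concavity gives
$$\varphi(T_1)\le h_A/K^{11},\qquad\varphi(T_2)\le h_B/K,\qquad\varphi(u')=h_C/K^2.\tag{5}$$

Let $G_r$ be the event that the following hold for all arms, with (e) and (f) referring to the run on $S$.

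- **(a)** The old noise is at most $K^{-2}$ in absolute value for all $n\ge h_A/(2k)$.
- **(b)** Each ramp of stage $r$, starting at $h$, has no prize in its first $4h$ entries. Its average is within $\gamma^2/10$ of 1 for all $n\ge Kh$.
- **(c)** The first $v$ entries of $D$ vanish. Also, $\bar D(n)\le1/(2\gamma^2)$ for all $n$, and $\bar D(n)\le2$ for $n\ge Kv$.
- **(d)** Later stages have no prize in the first $4h_A'$ entries and no loss in the first $v'$ entries.
- **(e)** The bounds in (1) hold at times $T_1,v,T_2,u'$.
- **(f)** No exploratory pull up to time $T_1$ reveals a prize of a ramp $A$ of stage $r$.

On $G_r$, the old noise and the deviations allowed in (b) together change $x_l$ by at most $\gamma^2$.

**Claim 3.** $\mathbb P[G_r]=1-O(\gamma^2)$.

*Proof.* The variance of one entry of the old noise is at most
$$4^r+\sum_{\rho<r}4^{r-\rho}O(K^3v_\rho)=O(K^3v_{r-1})=O(h_A/K^{15}).$$
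Here we use $v_{\rho+1}\ge8v_\rho$ and $v_{r-1}=\varphi(u)\le u/K^{20}$. So (a) fails with probability $O(K^{-11})$, by (2).

By Claim 1 and (2), (b) fails with probability $O(2^{-M}\gamma^{-4})$, and (c) fails with probability $O(\gamma^2)$. A union bound over later stages gives $O(2^{-M})$ for (d). Condition (e) follows from (1), since $\varphi(T_1)\ge v_{r-1}\ge K$. Finally, each exploratory pull reveals a fresh reward, so (f) fails with probability at most $\varphi(T_1)/h_A\le K^{-11}$. □

Define the *incumbent* $I_r$ as the first arm to reveal a prize of its ramp $A$ in stage $r$. If this has not happened by time $u$, put $I_r=\min S$. The next claim holds regardless of what happened in earlier stages.

**Claim 4.** *On $G_r$, such a prize is revealed by time $u$. Every arm $l\ne I_r$ has $N_l(T_1)\le Kh_A$. If also $N_l(u)\le h_A$, then $N_l(T_1)\le2h_A$.*

*Proof.* By time $u$, some arm has count at least $u/K=Kh_A$. By (b), it has revealed a prize.

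A prize is at least $h_A$. So, from its first prize onward, the incumbent has $\bar A(n)\ge1/K$ while $n\le Kh_A$, and $\bar A(n)\ge1/2$ afterwards. No loss of this or a later stage occurs by time $T_1<v$. The incumbent's average is therefore at least $1/K-K^{-2}>K^{-2}$ until $T_1$.

An arm that has revealed no prize of $A$ has count below $Kh_A$, so it has revealed no prize of a later ramp either. If its count is at least $h_A$, its average is at most $K^{-2}$, and only exploration pulls it. Its first prize lies beyond entry $4h_A$, so by (f) it does not reach that prize by $T_1$. This proves the first bound. The second follows because the arm receives at most $h_A/K^{11}$ exploratory pulls. □

Let $H=q\gamma^2\sup_n\bar D(n)$ be the largest effect of the loss on $x_i$. We distinguish two cases.

- *Switch:* $I_r=i$, $j\in S$, and $H\ge\gamma+5\gamma^2$. Put $J=j$.
- *No switch:* $I_r\ne i$, or $j\notin S$, or $H\le\gamma-5\gamma^2$. Put $J=I_r$.

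**Claim 5.** *Suppose that $G_r$ and one of the two cases hold. Then all arms other than $J$ have count at most $h_C$ at time $u'$. If there is no switch, they have count at most $h_B$ at time $T_2$. If $G_{r+1}$ also holds, then $I_{r+1}=J$.*

*Proof.* By Claim 4, at time $T_1$ the incumbent has count at least $Kh_B$, and the others have count at most $h_B/2$. For $Kh_B\le n\le u'$,
$$x_i(n)\ge2+\gamma-H-\gamma^2\ge\tfrac32,\qquad x_l(n)\ge3-\gamma^2\quad(l\ne i).$$
For $h_B/2\le n\le h_B$,
$$x_j(n)\le2+\gamma^2,\qquad x_l(n)\le1+\gamma^2\quad(l\ne j).$$
By (5) and Lemma 1, the wall $[h_B/2,h_B]$ keeps every arm other than $I_r$ and $j$ at count at most $h_B$ until $T_2$. If there is no switch and $j\in S\setminus\{I_r\}$, the incumbent's average is at least $2+4\gamma^2$, so the wall also stops $j$.

Suppose that there is a switch. By (c), the supremum defining $H$ is attained at some $n_*\in(v,Kv)$. For $n\in[n_*,(1+\gamma)n_*]$,
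$$q\gamma^2\bar D(n)\ge\frac{\gamma+5\gamma^2}{1+\gamma}\ge\gamma+3\gamma^2.$$
Ramp $C$ has no prize this early, so $x_i(n)\le2-2\gamma^2$ on this interval.

At time $v$, arm $i$ has not reached $n_*$. By (e), arm $j$ has count at least $u/(2k)\ge Kh_A$, so its average is at least $2-\gamma^2$ throughout the time interval $[v,T_2]$. The wall for $i$ contains at least $\gamma v-1>\varphi(T_2)$ counts. Lemma 1 gives $N_i(T_2)\le2Kv$.

In either case, at time $T_2$ all arms other than $J$ have count at most $2Kv\le h_C/2$. Hence $J$ has count at least $Kh_C$, and its average is at least $4-2\gamma^2$ from then until $u'$. On $[h_C/2,h_C]$, every arm has $x_l\le3+\gamma^2$. By (5), this wall holds until $u'$.

On $G_{r+1}$, the arm $I_{r+1}$ has count above $4h_A'>h_C$ at time $u'$. It must be $J$. □

**Claim 6.** *The law $p_r$ of $I_r$ converges to $\pi^S$.*

*Proof.* By Claim 2,
$$\mathbb P[H\ge\gamma\pm5\gamma^2]=q\gamma+O(\gamma^2).$$
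So one of the two cases holds with probability $1-O(\gamma^2)$. Replacing the first $v$ entries of $D$ by zero leaves $H$ unchanged on $G_r$. It also makes $H$ independent of $I_r$, which is determined by time $u<v$.

Let $e_l$ denote the unit vectors. Claims 3 and 5 now give
$$p_{r+1}=p_r+\gamma\,q_{ij}\,p_r(i)\,(e_j-e_i)+O(\gamma^2)$$
if $i,j\in S$, and $p_{r+1}=p_r+O(\gamma^2)$ otherwise. Over one block, $p$ therefore becomes $p\,e^{\gamma Q_S}+O(\gamma^2)$.

The chain has one closed class, so the eigenvalues of $Q_S$ on row vectors of sum zero have negative real part. Hence there are a norm and a $\kappa>0$ with $\|ze^{\gamma Q_S}\|\le e^{-\kappa\gamma}\|z\|$ for all such vectors $z$. In one block, the distance $d=\|p-\pi^S\|$ becomes at most $e^{-\kappa\gamma}d+c\gamma^2$, with $c$ independent of the block. Since $\gamma_r\to0$ and $\sum_r\gamma_r=\infty$, the distance tends to zero. □

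It remains to relate the incumbent to the action in a given period. For large $t$, let $h<h^+$ be the consecutive ramp starts with $h\le\varphi(t)<h^+$. Let $r=r(t)$ be the stage of $h$.

**Claim 7.** $\mathbb P[a_{t+1}=I_{r(t)}]\to1$.

*Proof.* In the units of stage $r$, the losses of stages $r,r+1,\dots$ have total mean at most $2\gamma^2$. By (2), with probability $1-O(\gamma)$ their running average never exceeds $\gamma/4$ for any arm. Assume this event, the events $G_{r-1},G_r,G_{r+1}$, one of the two cases in stage $r-1$, and the bounds (1) at $t$. Together these have probability tending to one. In particular, there is no switch in stage $r$.

For $h=h_A,h_B,h_C$, respectively, put
$$(T,\lambda)=(T_1,2),\quad(T_2,3),\quad(u',4).$$
By (5), $T<t$. By Claims 4 and 5, all arms other than $I_r$ have count at most $2h\le2\varphi(t)$ at time $T$. For $h=h_A$, this uses Claim 5 in stage $r-1$.

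The incumbent then has count at least $T/2$, which is enough for the estimate in (b) to apply to the ramp starting at $h^+$. The coefficients of the ramps from $h_A$ through $h^+$ sum to at least $\lambda+\gamma$. So at all times from $T$ on, the incumbent's average is at least
$$\lambda+\gamma-\gamma/4-2\gamma^2>\lambda+\gamma/2 .$$

Now consider counts $n\in[\varphi(t)/(2k),4\varphi(t)]$. Ramps starting at $h^+$ or later have no prize this early. The coefficients of the ramps from $h_A$ through $h$ sum to at most $\lambda+\gamma^2$. Apply (3) to these ramps with $L=8k$ and $\delta=\gamma/20$. Outside an event of probability $O(1/(M\gamma))=O(\gamma^3)$, all arms satisfy
$$x_l(n)\le(\lambda+\gamma^2)(1+\gamma/20)+K^{-2}<\lambda+\gamma/2$$
on this range of counts.

By Lemma 1, the wall $[2\varphi(t),4\varphi(t)]$ gives $N_l(t)\le4\varphi(t)$ for $l\ne I_r$. Exploration gives $N_l(t)\ge\varphi(t)/(2k)$. So $I_r$ has the strictly highest sample mean at time $t$. The claim follows because $\varepsilon_{t+1}\to0$. □

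Claims 6 and 7 prove the theorem. □

The lotteries have infinite variance, since stage $r$ contributes at least $4^{-r}h_C$ to it. They therefore lie outside the square-integrable class that Haupt and Narayanan use to define risk aversion. Section 5 shows what remains for bounded rewards.

## 4 Limits on Preference Cycles

### 4.1 A Lower Bound

At a finite horizon, a weak form of transitivity survives. Call $\mathbb E[N_i(T)]/T$ the *share* of arm $i$ at time $T$.

**Theorem 2.** *Fix any exploration rate and any $T\ge2$, and let $\Lambda=\varphi(T)$. There is a real index $y(F)$ on atomless lotteries with the following property. Whenever $y(F_j)\ge y(F_i)$, the share of $j$ on the menu $\{i,j\}$ at time $T$ is at least*
$$\frac1{32(1+\Lambda)}.$$
*Consequently, in every cycle of atomless lotteries, some loser has at least this share.*

*Proof.* If $T<4$ or $\Lambda>T/2$, the initial pull suffices. Otherwise let $L=\lfloor T/4\rfloor$ and $m=\lfloor\Lambda\rfloor$. For $X\sim F$, the variable $\min_{n\le L}\bar X(n)$ has no atoms. So we can choose $y(F)$ with
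$$\mathbb P\Big[\min_{n\le L}\bar X(n)\ge y(F)\Big]=\frac1{2(m+1)}.$$

Let $V_N$ be the number of $n\in\{1,\dots,N\}$ with $\bar X_i(n)<y(F_i)$. This is the number of positive partial sums of a random walk. For any random walk, the identity of Sparre Andersen (1953; see Feller 1971, XII.8) gives
$$\mathbb P[V_N=s]=\mathbb P[V_s=s]\,\mathbb P[V_{N-s}=0].$$
Hence
$$\mathbb P[V_{L+m}\le m]\le(m+1)\,\mathbb P[V_L=0]=\tfrac12 .$$
Markov's inequality gives $\mathbb P[E_i(T)\le m]\ge1/2$. The three events
$$V_{L+m}>m,\qquad E_i(T)\le m,\qquad\min_{n\le L}\bar X_j(n)\ge y(F_j)$$
are independent, so they hold together with probability at least $1/(8(m+1))$.

Suppose that they do. If $N_j(T)>L$, then $N_j(T)>T/4$. Otherwise Lemma 1 gives $N_i(T)\le L+m\le3T/4$. In both cases $N_j(T)\ge T/4$, which proves the bound. The statement about cycles follows because an index cannot strictly decrease all the way around a cycle. □

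If $\sum_t\varepsilon_t<\infty$, the bound stays away from zero as $T\to\infty$. Theorem 1 is then false for a cyclic tournament, so its assumption of non-summable exploration is necessary.

### 4.2 A Nearly Matching Example

**Proposition 1.** *For each $\Lambda\ge3$, there are a horizon $T$, a nonincreasing exploration rate with $\varphi(T)=\Lambda$, and a cycle of three bounded, atomless lotteries of equal mean in which every loser has share at most $3\log\Lambda/\Lambda$.*

*Proof.* Let $n\to\infty$ and $T=n^3$. Put $\varepsilon_t=\Lambda/n^2$ for $t\le n^2$, and $\varepsilon_t=0$ afterwards. Let $p=2\log\Lambda/\Lambda$. With independent uniform variables $U_l$ on $[0,1]$, set
$$X_1=4+U_1,\qquad X_2=2+U_2+8T^2\,\mathrm{Bernoulli}(1/n),\qquad X_3=U_3+6T\,\mathrm{Bernoulli}(p).$$

On $\{1,2\}$, arm 2 is never exploited unless its initial pull or an exploratory pull reveals a prize. This has probability at most $(1+\Lambda)/n$, so its share is $o(1)$.

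On $\{2,3\}$, with probability $1-p-o(1)$, the first pull of arm 3 has no prize, nothing is explored in the first $n^{3/2}$ periods, and arm 2 reveals a prize in these periods. The average of arm 2 then stays above $8T>6T+1$. So arm 3 has share at most $p+o(1)$.

On $\{3,1\}$, exploration reveals a prize of arm 3 with probability $1-e^{-p\Lambda/2}+o(1)$. Its average then stays at least 6. So arm 1 has share at most $1/\Lambda+o(1)$.

Finally, equalize the means by adding independent prizes of probability $T^{-2}$. This changes the shares by $O(1/T)$. □

## 5 Bounded Rewards and Recommendation Systems

### 5.1 Finitely Supported Lotteries

User feedback is usually bounded. Truncating the construction gives the following result.

**Theorem 3.** *Fix an admissible exploration rate with $\varepsilon_t=O(t^{-\alpha})$ for some $\alpha>0$, a rate table, and $\eta>0$. There are finitely supported lotteries on $[0,1]$ of equal mean such that, on every menu $S$,*
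$$\mathbb P\big[N_i(t)/t\to1\big]\ge\pi^S_i-\eta\qquad\text{for all }i\in S.$$

Take, for example, the rate $\varepsilon_t=t^{-1/2}$ that Haupt and Narayanan simulate. There are three such lotteries that form a cycle in which each winner takes the whole market with probability at least $0.99$.

### 5.2 Strategic Content and Decoys

Haupt and Narayanan argue that competition drives content creators toward equal expected quality. Equal quality need not settle the competition. Suppose that two creators each select one of three lotteries forming a perfect cycle, as in Corollary 1, and are paid their limiting share. They are playing rock–paper–scissors, which has no pure equilibrium.

A creator can also gain from an item that is almost never shown. Take $q_{13}=\delta$, $q_{32}=1$, $q_{21}=\delta^2$, and all other rates zero. On $\{1,2\}$, item 1 has limiting share one. On $\{1,2,3\}$, the limiting shares are proportional to $(\delta,1,\delta^2)$. For small $\delta$, adding item 3 moves almost the entire market to item 2.

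## 6 Related Work

**Risk attitudes from learning.** The idea that bad experiences suppress the sampling that would correct them is the hot stove effect of Denrell and March (2001). The closest work to ours is Haupt and Narayanan (2022), who supply the model, the question, and the three-period cycle. Their journal version (2024) extends the preference for a sure payoff to symmetric, continuous, sub-Gaussian alternatives. Perepelitsa (2019) obtains intransitivity from reinforcement learning with short memory. These cycles are individual examples, whereas Corollary 1 identifies the full set of pairwise limits of ε-Greedy.

**Nontransitive dice.** For independent random variables, the weakest winning probability in a cycle is at most $(\sqrt5-1)/2$ for three variables (Trybuła 1961), and below $3/4$ for any number (Usiskin 1964). Cycles are compatible with equal means (Finkelstein and Thorp 2006). Buhler, Graham and Hales (2018) realize every tournament by varying the number of rolls, and thus also exploit the dependence of comparisons on sample size. In our setting the opponent determines the sample size, which is why the classical bounds can be exceeded.

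**Greedy bandits.** Reducing greedy play to the minima of running averages is an established technique; see Bayati et al. (2020) and Zhou, Li and Wang (2026). Lemma 1 and the index in Theorem 2 adapt it to exploration.

**Stochastic choice.** The probabilities $\pi^S$, and the observation that they can violate transitivity and regularity, are due to Ragain and Ugander (2016). Theorem 1 shows that ε-Greedy generates each of their models from i.i.d. rewards. Our ramps rely on the classical logarithmic growth of St. Petersburg averages (Feller 1968, X.4).

## 7 Conclusion and Discussion

For admissible exploration rates, the intransitivity found by Haupt and Narayanan can be made permanent and as strong as possible, and the lotteries can have equal means. A theory of ε-Greedy's long-run pairwise preferences has content only if it restricts the lotteries.

Our lotteries are tailored to the exploration rate and involve extremely rare outcomes. We make no claim that the effects are large at practical horizons.

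Two questions remain open. The first is whether the logarithmic gap between Theorem 2 and Proposition 1 can be closed. The second is which choice probabilities can arise on menus of three or more arms, beyond those in Theorem 1. For example, we do not know whether an arm that loses every pairwise comparison with probability tending to one can win the full menu with probability tending to one.

## A Proof of Theorem 3

We may assume $\alpha<1$. Take the construction of section 3 without the terms $U_l$, and delete all stages after a large stage $r$. The lotteries now have finite support and equal mean. A common increasing affine map places them in $[0,1]$ without changing the algorithm's behavior.

We work with centered rewards in the units of stage $r$. By Claim 1, they are bounded in absolute value by some $\beta=O(Kh_C)$. Their variances satisfy $h_C\le\sigma_l^2=O(Kh_C)$. Define
$$R_m=2^mK,\qquad n_0=\lfloor h_A'/K^4\rfloor,\qquad n_{m+1}=2R_mn_m,\qquad\tau_m=R_m^4n_m .$$
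Then $n_0\ge K^{11}h_C$, so $\beta\le\sigma_l\sqrt{n_0}$ for every arm $l$.

**The initial incumbent.** On $G_r$, deleting the later stages does not change the run up to time $\tau_0\le h_A'\le u'$. Fix $i\in S$. By Claims 3, 5 and 6, with probability at least $\pi_i^S-o(1)$ as $r\to\infty$, all arms other than $i$ have count at most $h_C\le n_0$ at time $\tau_0$.

We show that such a lead is permanent outside an event of probability $o(1)$. Fix $m$, and write $n=n_m$ and $R=R_m$.

**Every arm has a wall.** Consider a centered random walk with steps bounded by $\beta$ and step variance $\sigma^2$. Let $z\ge0$ and $w=\sigma\sqrt N\ge\beta$. By optional stopping, the walk leaves $(-z,w)$ at the top with probability at most $(z+\beta)/w$. Its expected exit time is at most $(z+\beta)(w+\beta)/\sigma^2$. So it stays above $-z$ for $N$ steps with probability at most $3(z+\beta)/w$.

Apply this to the partial sums of arm $l$ after entry $n$, with $N=(R-1)n$. The sum at entry $n$ has expected absolute value at most $\sigma_l\sqrt n$. Thus, with probability $1-O(R^{-1/2})$, the sum is at most $-2\sigma_l\sqrt n$ at some entry in $[n,Rn]$. By Kolmogorov's inequality, after the first such entry it stays below $-\sigma_l\sqrt n$ for the next $\lfloor n/R\rfloor$ entries with probability at least $1-1/R$. This gives more than $n/R$ counts in $[n_m,n_{m+1}]$ at which the average is below
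$$y_l=-\frac{\sigma_l}{2R\sqrt n}.$$

**The incumbent stays above the walls.** By (2), every arm's average is at least $\max_l y_l$ at all counts of at least $\tau_m/2$, except with probability $O(K/R^2)=O(1/R)$.

**Exploration does not cross the walls.** By (4), $n_m/\varphi(n_m)\ge K^{20}$. Since $\varphi(t)=O(t^{1-\alpha})$ and $n_m\ge K^mn_0$, we also have $n_m/\varphi(n_m)\ge2^{14m}$ for all $m$, once $r$ is large. Taking the geometric mean of these bounds gives $n/\varphi(n)\ge R^7$. Hence
$$\varphi(\tau_{m+1})=\varphi(32R^5n)\le32n/R^2 .$$
By Markov's inequality, $E_l(\tau_{m+1})\le n/R$ except with probability $O(1/R)$.

These three properties hold for all arms and all $m$, except with probability $\sum_mO(R_m^{-1/2})=O(K^{-1/2})$. Suppose that they hold, and that all arms other than $i$ have count at most $n_m$ at time $\tau_m$. Then $N_i(\tau_m)\ge\tau_m/2$, and Lemma 1 bounds the other counts by $n_{m+1}$ at time $\tau_{m+1}$. By induction, for $l\ne i$ and $t\in[\tau_m,\tau_{m+1}]$,
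$$\frac{N_l(t)}t\le\frac{n_{m+1}}{\tau_m}=\frac2{R_m^3}\to0 .$$
There are finitely many menus, so one sufficiently large $r$ works for all of them. □
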